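# THE RATE OF THE BARYCENTRIC BRANCH AND BOUND METHOD FOR GEOMETRIC PROGRAMS WITH ONE REVERSED CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A reversed geometric program contains, besides the usual posynomial constraints, nonconvex constraints $u_1(t)+\dots+u_n(t)\ge 1$ in which the $u_i$ are monomials. Gochet and Smeers [5] attach a convex subproblem to certain subsimplices of $\{\sum u_i=1\}$ and refine these by branch and bound. Their computations use the barycentric method, which replaces a subsimplex by $n$ copies reduced in the ratio $(n-1)/n$. For $n\ge3$ the copies overlap. They prove convergence but give no rate.

We ask how many subproblems this method solves on a *given* program before its lower bound is within $\varepsilon$ of the optimum. Let there be one reversed constraint, with $n\ge3$ terms. Suppose that it affects the optimal value, that a quadratic growth condition holds, and that the optimum is interior to the starting simplex and outside an explicit countable set. We prove that the answer is

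$$\varepsilon^{-\omega_n+o(1)},\qquad \omega_n=\frac12\left(\frac{\log n}{\log\frac{n}{n-1}}-(n-1)\right).$$

The exponent is the same for all such programs. By contrast, second order bounds on non-overlapping boxes leave a bounded number of boxes per level near a nondegenerate optimum [3].

The exponent can be guessed from volumes: on average a point lies in $\Lambda^k$ subsimplices of depth $k$, where $\Lambda=n(1-1/n)^{n-1}$. The difficulty is to obtain this rate at a prescribed point. Some interior points of the triangle lie in only one subsimplex of each depth.

The counting problem has a history outside optimization. The subsimplices are those of a fat Sierpiński simplex [1], whose multiple and unique addresses were studied by Sidorov [10]. On the line one counts expansions in a base $\beta<2$. For $\beta$ below the golden ratio, Feng and Sidorov [4] give an exponential lower bound at every interior point, at less than the average rate $2/\beta$. Kempton [7] obtains that rate at typical points when the Bernoulli convolution is absolutely continuous. Hochman's theorem [6] describes points typical for the self-similar measure. Sharp *upper* bounds at every point are due to Shmerkin [9], with versions in higher dimension in [2].

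The new ingredient is a sharp *lower* bound at individual points (Theorem 1(ii)). It also shows that every number in $(0,2)$ has $(4/3)^{k+o(k)}$ initial segments of length $k$ among its expansions in base $3/2$ with digits $0,1$. We know of no earlier proof of this, even for almost every number. We borrow two ideas: smoothing by the central limit theorem [6], [8], and letting blocks of digits of very different lengths act at one scale [11].

## II. THE BARYCENTRIC METHOD

Program (R): minimize $g_0(t)$ subject to $t\in\mathcal C$ and $\sum_{i=1}^n u_i(t)\ge1$.

Here $g_0$ is a posynomial, and $\mathcal C$ is defined by posynomial constraints "$\le1$" and by positive lower and upper bounds on the variables. In the variables $\log t$, the set $\mathcal C$ is compact and convex, $g_0$ is convex and each $\log u_i$ is affine. Let (R) be feasible, with value $\mu^*$ and an optimal solution $t^*$, and put $u^*=u(t^*)$.

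For $a>0$ with $s=1-\sum a_i>0$, the *cell* $Q(a)=\{u\ge a\mid\sum u_i=1\}$ has *size* $s$ and vertices $a+se_i$. Its bound $\mu(a)$ is the minimum of $g_0$ on $\mathcal C$ under the one-term constraint passing through these vertices:

$$\sum_{i=1}^n\frac{\log(u_i(t)/a_i)}{\log(1+s/a_i)}\ge1. \tag{1}$$

The method starts from $Q(a^0)$, where the $a^0_i$ are positive lower bounds for the $u_i$ on $\mathcal C$, with sum less than 1. It repeatedly selects a pendant node of least bound and generates the successors $Q(a+se_i/n)$, $i=1,\dots,n$.

Let $N(\varepsilon)$ be the number of nodes which, together with all their ancestors, have bounds below $\mu^*-\varepsilon$. Exactly these nodes are partitioned before the least pendant bound first reaches $\mu^*-\varepsilon$. By then $1+nN(\varepsilon)$ subproblems have been solved.

**Assumption 1**: Some $t^0\in\mathcal C$ has $g_0(t^0)<\mu^*$.

**Assumption 2**: There is $c>0$ such that every $t\in\mathcal C$ with $g_0(t)\le\mu^*$ satisfies

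$$1-\sum u_i(t)\ge c\left(\mu^*-g_0(t)+|u(t)-u^*|^2\right).$$

Either assumption implies $\sum u_i^*=1$.

Put $\rho=(n-1)/n$ and $\beta=1/\rho$. The *position* of $u^*$ in $Q(a)$ is $x=n(u^*-a)/s$. The interior of the cell corresponds to $S=\{x>0\mid\sum x_i=n\}$, and its barycenter to $\mathbf 1=(1,\dots,1)$. The position in the $i$th successor is

$$T_ix=\beta(x-e_i),\qquad\text{with inverse}\qquad f_ix=\rho x+e_i.$$

A node of depth $k$ is a word $w=w_1\dots w_k$ in the letters $1,\dots,n$. We put $T_w=T_{w_k}\cdots T_{w_1}$. Then

$$T_wx-\mathbf 1=\rho^{-k}(x-\mathbf 1-X(w)),\qquad X(w)=\sum_{l=1}^k\rho^{l-1}(e_{w_l}-\mathbf 1/n). \tag{2}$$

The vectors $X(w)$ lie in $E=\{y\mid\sum y_i=0\}$, which has dimension $d=n-1$. In estimates, $c$ and $C$ denote positive constants which may change from line to line.

## III. PATHS IN THE SIMPLEX

Let $n\ge3$. Let $Z$ consist of $\mathbf 1$ and, if $n=3$, of the six permutations of $(27,18,12)/19$ as well. The exceptional set and its complement are

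$$B=\{f_i^kz\mid z\in Z,\ 1\le i\le n,\ k\ge0\},\qquad \Omega=S\setminus B.$$

Since $B$ accumulates only at the vertices, $\Omega$ is open.

The letter $i$ is *allowed* at $x\in S$ if $x_i>1$, that is, if $T_ix\in S$. Every point except $\mathbf 1$ allows some letter. A point is *reachable* from $x$ if a sequence of allowed letters leads to it.

Fix a prime $p$ dividing $n-1$. Call a point *integral* if its coordinates are rational with denominators prime to $p$. The $f_i$ preserve integrality, so $B$ consists of integral points and cannot be reached from a non-integral point. Two different successors of a point differ by $\beta(e_i-e_j)$, so they are not both integral.

**Lemma 1**: There is a compact $K^0\subset\Omega$ with the following property. For each compact $G\subset\Omega$ and all large $k$, every point of $G$ is led into $K^0$ by some word of length $k$.

**Proof**: We first show that each $x\in\Omega$ has a successor in $\Omega$. Let $i$ be allowed and suppose $y=T_ix\in B$. Write $y=f_j^kz$ with $z\in Z$ and $k$ minimal. As $x\notin B$, we have $k\ge1$ and $j\ne i$, and by minimality $f_jz\notin Z$. Thus either $z=\mathbf 1$, or $n=3$ and $z_j\ge18/19$. In both cases $y_j\ge1+\rho z_j>\beta$. Hence $j$ is also allowed at $x$, and $T_jx$ is non-integral and so lies in $\Omega$.

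Using the maximum norm, put

$$\phi(x)=\min\{\min_ix_i,\ \operatorname{dist}(x,B)/n\}.$$

Let $x_i$ be a largest coordinate of $x\in\Omega$. Then $x_i-1\ge|x-\mathbf 1|/n\ge\phi(x)$, so all coordinates of $T_ix$ are at least $\beta\phi(x)$. Also $\operatorname{dist}(T_ix,B)=\beta\operatorname{dist}(x,f_iB)$.

The points of $f_iB\setminus B$ lie in $\Omega$. They accumulate only at the points $e_i+(n-1)e_j$, $j\neq i$, whose $j$th coordinate exceeds the $i$th by at least 1. So, apart from a fixed finite set, they are at distance at least $1/4$ from $x$. If $x$ is in a small fixed neighbourhood of this finite set, use a letter supplied by the first paragraph. Otherwise use $i$. For some $c_0>0$, the successor $x'$ then always satisfies

$$\phi(x')\ge\min\{\beta\phi(x),c_0\}.$$

Take $K^0=\{x\in S\mid\phi(x)\ge c_0\}$. Q.E.D.

**Lemma 2**: Split the letters into two nonempty sets $I,J$. From every $x\in\Omega$ one can reach a point which has a successor in $\Omega$ by a letter of $I$, and another by a letter of $J$.

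**Proof**: We may assume that $B$ is not reachable from $x$. Indeed, if some reachable point allows two letters, we pass to a non-integral successor. If not, the path from $x$ is unique, and it stays in $\Omega$ by the preceding proof.

Let $|J|\le|I|$, and suppose that no reachable point allows letters of both sets. Put $\delta=\beta-1=1/(n-1)$. Call a reachable point $z$ a *turn* if it is entered by a letter of $I$ and allows a letter of $J$. The $I$-coordinates of a turn are at most 1. Its $J$-coordinates are at most $\beta$, since they were at most 1 one step earlier.

If only one letter of $J$ is allowed at $z$, then $\sum_I(1-z_i)\le\delta$. If two are allowed, one remains allowed after the other is used. Then $z_i\le\rho$ on $I$, and $\sum_I(\rho-z_i)\le|J|\delta-|I|/n\le\delta/2$. In these two cases respectively, all $I$-coordinates lie in

$$[1-\delta,\,1]\qquad\text{or}\qquad[\rho-\delta/2,\,\rho]. \tag{3}$$

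Follow the path which always uses a largest coordinate. Every letter occurs infinitely often, since an unused coordinate grows without bound. So there is a turn $z$ entered from a point $y$ of this path by a word $ih^k$, with $h\in I$, $i\ne h$ and $k\ge1$. We claim that $n=3$ and $z_h\le3/4$.

Suppose $k\ge2$. Then $y_h>\rho+\rho^2>1$, so $i\in I$. The inequality $y_i\ge y_h$ gives $z_i-z_h\ge\beta^3(\rho+\rho^2-1)$. For $n\ge4$ this exceeds $\delta$, contrary to (3). For $n=3$ it gives $z_h\le5/8$.

Suppose $k=1$ and $z_h>\beta\delta$. Then $y_h=\rho+\rho^2z_h>1$, so $i\in I$. The word $hi$ leads from $y$ to the turn $z+\beta\delta(e_i-e_h)$. This turn has the same $J$-coordinates as $z$, which contradicts (3). Hence $z_h\le\beta\delta$ when $k=1$; this step does not use the rule by which the path was chosen. For $n\ge4$ we have $\beta\delta\le4/9$, whereas (3) gives $z_h\ge7/12$. For $n=3$ we have $\beta\delta=3/4$. The claim follows.

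Now name the letters so that $J=\{3\}$ and $h=2$. From $z_1\le1$, $z_2\le3/4$, $z_3\le3/2$ we get $z_1\ge3/4$, $z_2\ge1/2$, $z_3\ge5/4$. The word $312$ is therefore allowed, and it leads to a point $z'$ with

$$z_1'\le9/8,\qquad z_2'\le33/32,\qquad z_3'\ge27/32.$$

If $z'$ allowed a letter of $I$, that letter would lead to a turn with an $I$-coordinate at most $3/16$, contrary to (3). So $z'$ is a turn, and the case $k=1$ gives $z_2'\le3/4$. Thus $312$ can be repeated forever. This makes $z$ the fixed point of the contraction $f_3f_1f_2$, which lies in $Z$, a contradiction. Q.E.D.

Call a set of words of equal length *$j$-restricted* if the letters can be partitioned into at least $j+1$ classes so that, at the first place where two words of the set differ, their letters belong to the same class.

**Lemma 3**: There is an integer $R$ such that the following holds for all large $k$ and every affine subspace $H\subset E$ of codimension $j\ge1$. The words of length $k$ with $\operatorname{dist}(X(w),H)\le\rho^{Rk}$ form a $j$-restricted set, and their points $X(w)$ lie in an affine subspace of codimension $j$.

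**Proof**: The points are bounded and have coordinates in $n^{-k}\mathbb Z$. If $d-j+2$ of them were affinely independent, their simplex would have volume at least $n^{-kd}/d!$ and at most $C\rho^{Rk}$. This is impossible for large $k$ if $\rho^R<n^{-d}$. So their differences span a rational subspace $V$ of codimension at least $j$.

The group $\Gamma=(E\cap\mathbb Z^n)/(V\cap\mathbb Z^n)$ is free of rank at least $j$. Put $i,i'$ in one class if $e_i-e_{i'}$ vanishes in $\Gamma/p\Gamma$. The differences $e_i-e_{i'}$ of all letters generate $\Gamma/p\Gamma$, so there are at least $j+1$ classes. If two of the words first differ at place $h$, then in $\Gamma$

$$\sum_{l\ge h}(n-1)^{l-h}n^{k-l}(e_{w_l}-e_{w'_l})=0.$$

Reduction modulo $p$ shows that $w_h$ and $w_h'$ are in one class. Q.E.D.

## IV. EQUIDISTRIBUTION OF OVERLAPPING CELLS

This section has its own notation. Let $E$ be a Euclidean space of dimension $d$, and let $0<r\le1/2$. Each letter $i$ of a finite alphabet has a probability $P(i)>0$ and a vector $X(i)\in E$. For a word of length $k$ put

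$$P(w)=\prod_lP(w_l),\qquad X(w)=\sum_lr^{l-1}X(w_l),\qquad T_wy=r^{-k}(y-X(w)).$$

Write $P_k$ for this law on words of length $k$. We consider two conditions.

**(A)** There are $\theta\in(0,1]$ and a positive integer $R$ such that, for all large $k$ and all affine subspaces $H$ of codimension $j\ge1$,

$$P_k\{\operatorname{dist}(X(w),H)\le r^{Rk}\}\le(\theta r^j)^k.$$

**(B)** There are a nonempty compact set $K$ and numbers $\eta\in(0,1]$ and $\theta'>\theta$ such that $P_1\{T_iy\in K\}\ge\theta'r^d$ whenever $\operatorname{dist}(y,K)\le4\eta$.

We use induction over subspaces $U\subset E$ of dimension $j$. Project the vectors $X(i)$ and the set $K$ orthogonally on $U$, keeping the same symbols. Let $K_l$ be the closed $l\eta$-neighbourhood of $K$ in $U$. Put

$$q(w)=r^{-j|w|}P(w),\qquad \mathcal Lf(y)=\sum_iq(i)f(T_iy).$$

Integration along the fibres of the projection onto a smaller subspace commutes with $\mathcal L$. In particular $\mathcal L$ preserves integrals. Two cases are treated together, and all estimates are uniform in $U$.

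*Upper case.* Assume (A). Put $\eta=1$, $\psi(y)=e^{-|y|}$ and

$$A_k=\sup_{\dim U=j}\ \sup_{y\in U}\ \mathcal L^k\psi(y)/\psi(y).$$

Since $r\le1/2$,

$$\mathcal L\psi^{1/2}\le C\psi,\qquad\mathcal L\psi\le C\psi^2. \tag{4}$$

The $A_k$ are finite, submultiplicative and at least 1. So $\gamma_j=\lim k^{-1}\log A_k$ exists, $\gamma_j\ge0$, and $A_k\ge e^{\gamma_jk}$.

*Lower case.* Assume (A) and (B). Put $\psi(y)=(1-\operatorname{dist}(y,K)/\eta)_+$ and

$$A_k=\inf_{\dim U=j}\ \inf_{y\in K_3}\ \mathcal L^k\psi(y).$$

In $E$, condition (B) gives $\mathcal L^k1_K\ge\theta'^{\,k}$ on $K_4$. Integrating along $U^\perp$, we get in each $U$

$$\mathcal L^k1_K\ge c\,\theta'^{\,k}\quad\text{on }K_3. \tag{5}$$

As $\mathcal L^k\psi\ge A_k\psi$, the $A_k$ are supermultiplicative and at most 1. So $\gamma_j=\lim k^{-1}\log A_k$ lies in $[\log\theta',0]$, and $A_k\le e^{\gamma_jk}$.

In both cases $\gamma_0=0$, and we want $\gamma_d=0$. **In Lemmas 4 and 5 we suppose that $\gamma_{j-1}=0$ and $\gamma=\gamma_j\ne0$.** They show that averaging over many independent displacements moves the rate $\gamma$ towards zero. A quantity $F$ is said to be *controlled by $\lambda$ at $y$* if

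$$F\le\lambda\psi(y)\ \text{ (upper case)},\qquad F\ge\lambda1_{K_2}(y)\ \text{ (lower case)}.$$

**Lemma 4**: Let $0<b<1$. Take $L$ sufficiently large, then $m$ sufficiently large, and put $\sigma=\eta/(2\sqrt m)$. Let $\Delta$ be a sum of independent centered vectors $\Delta_1,\dots,\Delta_m\in U$ with $|\Delta_i|\le\sigma$. Call $\Delta_i$ *active* if $\mathbb E|\Delta_i|^2>\sigma^2r^{2(1-b)L}$. Then $\mathbb E\,\mathcal L^L\psi(y+\Delta)$ is controlled at $y$ by $e^{\gamma(1+b^2/20)L}$. If at least $bm/2$ summands are active, it is controlled by $e^{\gamma(1-b/5)L}$.

**Proof**: Hoeffding's lemma, applied to each coordinate, gives $\mathbb Ee^{2|\Delta|}\le C$. Chebyshev's inequality gives $\Pr(|\Delta|\le\eta)\ge3/4$. These facts and $A_L=e^{\gamma L+o(L)}$ prove the first assertion. Both facts also hold for a centered Gaussian vector of mean square at most $\eta^2/4$.

For the second assertion, let $W$ be centered Gaussian with the covariance of $\Delta$. Put $L_2=\lfloor bL/2\rfloor$ and $L_1=L-L_2$. For large $L$ the covariance has a unit eigenvector $v$ with eigenvalue at least $r^{2L_1}$. So in law $W=W'+r^{L_1}\zeta v$, where $W'$ is centered Gaussian and $\zeta$ is an independent standard normal variable. With $f=\mathcal L^{L_2}\psi$ and $\bar f(z)=\mathbb Ef(z+\zeta v)$,

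$$\mathbb E\,\mathcal L^L\psi(y+W)=\mathbb E\,\mathcal L^{L_1}\bar f(y+W'). \tag{6}$$

Let $J$ denote integration along $v$. Then $Jf=\mathcal L^{L_2}J\psi$ on $U\cap v^\perp$, which has dimension $j-1$.

In the upper case $J\psi\le4\psi^{1/2}$. By (4) and $\gamma_{j-1}=0$ we get $Jf\le e^{o(L)}$, and hence $\bar f\le e^{o(L)}$. Also by (4), $\bar f\le e^{\gamma L_2+o(L)}\psi^2$. The geometric mean of these bounds is $\bar f\le e^{\gamma L_2/2+o(L)}\psi$.

In the lower case $J\psi\ge\eta1_K$. By (5) and $\gamma_{j-1}=0$ we get $Jf\ge e^{-o(L)}$ on the projection of $K_3$. The support of $f$ is bounded independently of $L$. Hence $\bar f\ge e^{-o(L)}\psi$.

In both cases (6) is controlled by $e^{\gamma(1-b/4)L+o(L)}$.

Now fix $L$. The function $\mathcal L^L\psi$ is bounded and Lipschitz. By Lindeberg's replacement argument, exchanging $W$ for $\Delta$ changes its expectation by an amount tending to zero uniformly as $m\to\infty$. (For a smooth approximation the error is $O(m\sigma^3)$.) This settles the lower case, and the upper case for $y$ in any fixed ball. Outside a sufficiently large ball, use $\mathbb E\,\mathcal L^L\psi(y+\Delta)\le CA_{L-1}\psi(y)^2$. Q.E.D.

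**Lemma 5**: For each $a\in(0,1)$ there are $L$, $m$ and $\delta>0$ such that the following holds for all large multiples $t$ of $L$. Let $Y=Y_1+\dots+Y_m$, with independent finitely valued summands in $U$. Suppose that each $Y_i$ has range of diameter at most $\sigma=\eta/(2\sqrt m)$, and gives probability at most $r^{at}$ to every set of diameter at most $r^t$. Then $\mathbb E\,\mathcal L^t\psi(Y)$ is controlled at $\mathbb EY$ by $e^{\gamma(1-\delta)t}$.

**Proof**: Put $b=a/(4j)$ and $H=t/L$. By cubes of generation $h$ we mean the dyadic cubes of $U$ with diameter in $(\sigma r^{hL}/2,\sigma r^{hL}]$. Let $\mathcal G_0$ be trivial. For $0<h<H$, let $\mathcal G_h$ reveal the cube of generation $h$ containing each $Y_i$. Let $\mathcal G_H$ reveal the $Y_i$ themselves. Given $\mathcal G_h$, the vectors

$$\Delta_{h,i}=r^{-hL}\big(\mathbb E[Y_i\mid\mathcal G_{h+1}]-\mathbb E[Y_i\mid\mathcal G_h]\big)$$

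are independent, centered and bounded by $\sigma$. Call the pair $(h,i)$ active if $\Delta_{h,i}$ is active for this conditional law.

We first show that many pairs are active. Let $\pi_{h,i}$ be the probability, given $\mathcal G_h$, of the cube of generation $h+1$ which contains $Y_i$. Then $\prod_h\pi_{h,i}\le r^{at}$.

Put $D=r^{-L}$ for an active pair and $D=r^{-bL}$ otherwise. For a cube $Q$ of generation $h+1$, let $\pi_Q$ be its conditional probability, and $d_Q$ its distance from $\mathbb E[Y_i\mid\mathcal G_h]$ measured in side lengths. The weights $\chi_Q=1+d_Q^2/D^2$ satisfy

$$\sum\pi_Q\chi_Q\le C,\qquad\sum\chi_Q^{-j}\le CD^j,$$

where $C$ depends only on $j$. Hölder's inequality with $\tau=1/(j+1)$ gives

$$\mathbb E[\pi_{h,i}^{-\tau}\mid\mathcal G_h]=\sum\pi_Q^{1-\tau}\le CD^{j\tau}.$$

The product of the quantities $\pi_{h,i}^{-\tau}/(CD^{j\tau})$ over all pairs therefore has expectation at most 1.

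Let $\mathcal B$ be the event that at most $bmH$ pairs are active. On $\mathcal B$ the product of the $D$'s is at most $r^{-2btm}$, so the product just considered is at least $C^{-mH}r^{-a\tau tm/2}$. For large $L$, Markov's inequality gives

$$\Pr(\mathcal B)\le r^{a\tau tm/4}. \tag{7}$$

Outside $\mathcal B$, at least $bH/2$ values of $h$ have at least $bm/2$ active pairs.

Let $\lambda_h$ be the factor which Lemma 4 supplies at step $h$. It is $\mathcal G_h$-measurable. We have $\prod\lambda_h=e^{\gamma\xi t}$, where $0<\xi\le2$ always and $\xi\le1-b^2/20$ outside $\mathcal B$.

Take an independent random word of law $P_t$. Let $y_h$ be the image of $\mathbb E[Y\mid\mathcal G_h]$ under its first $hL$ letters. Given the past, the expectation of $r^{-jL}\psi(y_{h+1})$ is that of $\mathcal L^L\psi(y_h+\sum_i\Delta_{h,i})$. Applying Lemma 4 successively, we find that

$$\mathbb E\big[e^{-\gamma\xi t}\mathcal L^t\psi(Y)\big]\quad\text{is controlled by 1 at }\mathbb EY.$$

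In the upper case, the contribution of $\mathcal B$ to $\mathbb E\,\mathcal L^t\psi(Y)$ is at most $A_te^{m\sigma}\psi(\mathbb EY)\Pr(\mathcal B)$. In the lower case, its contribution to the displayed expectation is at most $r^{-jt}e^{2|\gamma|t}\Pr(\mathcal B)$. By (7), both are negligible if $m$ is large. The lemma follows with $\delta=b^2/40$. Q.E.D.

The independent displacements will be found in earlier parts of the word itself.

**Theorem 1**:

(i) Under (A), for each fixed $C$ we have $\sup_yP_k\{|T_wy|\le C\}\le r^{dk}e^{o(k)}$.

(ii) Under (A) and (B), $\inf_{y\in K}P_k\{\operatorname{dist}(T_wy,K)\le\eta\}\ge r^{dk}e^{-o(k)}$.

**Proof**: It suffices to show that $\gamma_d=0$ in each case. Otherwise let $j$ be least with $\gamma=\gamma_j\ne0$. In either case $\kappa=(\gamma-\log\theta)/2$ is positive.

Choose $a\in(0,1)$ with $3aR|\log r|\le\kappa/2$, and take $L,m$ from Lemma 5. Put $c_1=\kappa/(2(j+1)|\log r|)$. Choose integers $M,m'$ with

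$$M>R+1,\qquad j(R+1)|\log r|/M\le\kappa/4,\qquad m'\ge2Rm/c_1.$$

Let $t\to\infty$ through multiples of $L$, and put $k=2M^{m'+1}t$.

*(a) Rich words.* Let $v$ have length $\ell=M^it$, where $1\le i\le m'$. Let $D_h(v)$ be the dyadic cube containing $X(v)$ whose diameter lies in $(\eta r^{\ell+ht}/4m,\ \eta r^{\ell+ht}/2m]$. Put $\pi_h(v)=P_\ell\{X(w)\in D_h(v)\}$ and

$$h_0=(R+1)\ell/(Mt),\qquad h_1=R\ell/t.$$

Call $v$ *rich* if $\pi_{h_0}(v)\ge r^{j\ell}e^{(\gamma-\kappa)\ell}$, and *poor* otherwise. Summing cube by cube gives, for every $z\in U$,

$$\sum_{v\text{ poor}}q(v)e^{-|T_vz|/2}\le Cr^{-jh_0t}e^{(\gamma-\kappa)\ell}\le e^{(\gamma-\kappa/2)\ell}. \tag{8}$$

For a rich word, (A) gives $\pi_{h_1}/\pi_{h_0}\le e^{-\kappa\ell}$. Consider its ratios $\pi_{h+1}/\pi_h$ for $h_0\le h<h_1$. By the choice of $a$ and $c_1$, either one of them is at most $r^{(j+1)t}$, or at least $c_1\ell/t$ of them are at most $r^{3at}$.

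*(b) Patterns.* For each $i\le m'$, cut the first half of a word of length $k$ into *blocks of level $i$*, of length $M^it$. A block *acts at* $s$ if it ends at place $s-ht$ with $h_0\le h<h_1$. Its ratio at $s$ is then $\pi_{h+1}/\pi_h$, and necessarily $s+t<k$. Blocks of different levels acting at $s$ are disjoint. Indeed, the places of a block of level $i$ precede $s$ by amounts in $[(R+1)M^{i-1}t,\ (R+1)M^it)$.

A *pattern* is a multiple $s$ of $t$, together with one of the following requirements:

- one specified block acting at $s$ has ratio at most $r^{(j+1)t}$;
- $m$ specified blocks of different levels acting at $s$ have ratios at most $r^{3at}$.

The number of patterns is bounded independently of $t$.

A word whose blocks are all rich fits some pattern. To see this, suppose that it fits none of the first kind. At most $R$ blocks of one level act at a given $s$. By (a), each level then has a ratio at most $r^{3at}$ at $c_1k/(2Rt)$ or more of the $k/t$ multiples of $t$. Some $s$ is therefore shared by $m$ levels.

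*(c) The gain from a pattern.* Fix a pattern and $y\in U$. Group the words of length $s$ into classes by fixing all letters outside the specified blocks, and the cube $D_h$ of each specified block. Within a class $\mathcal W$ these blocks are independent, and the points $T_wy$ differ by at most $\eta$. Let $\mathcal W'\subset\mathcal W$ be the words which fit the pattern.

One possibility is that $q(\mathcal W')\le r^{at}q(\mathcal W)$. This always holds for a pattern of the first kind, since a cube $D_h$ contains at most $Cr^{-jt}$ cubes of the next size.

Otherwise, condition on $\mathcal W'$. The $m$ blocks stay independent, and each cube $D_{h+1}$ has conditional probability at most $r^{2at}$. Up to a constant vector, $T_wy$ is the sum of the vectors $-r^{-\ell-ht}X(v)$ over these blocks. A set of diameter $r^t$ meets a bounded number of the correspondingly rescaled cubes $D_{h+1}$. So Lemma 5 applies.

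Use $A_t=e^{\gamma t+o(t)}$ in the first possibility and Lemma 5 in the second. For a fixed $\delta'>0$ we get, in the upper case,

$$\sum_{\mathcal W'}q(w)\mathcal L^t\psi(T_wy)\le e^{(\gamma-\delta')t}\sum_{\mathcal W}q(w)\psi(T_wy). \tag{9}$$

In the lower case, provided $T_wy\in K_1$ for some $w\in\mathcal W$, we get

$$\sum_{\mathcal W}q(w)\mathcal L^t\psi(T_wy)\ge e^{(\gamma+\delta')t}q(\mathcal W'). \tag{10}$$

*(d) Upper case.* We have $\psi(T_vz)\le C\psi(z)e^{-|T_vz|/2}$. By (8), the words with a given poor block contribute at most $e^{\gamma k-\kappa\ell/2+o(t)}\psi(y)$ to $\mathcal L^k\psi(y)$. By (9), the words fitting a given pattern contribute at most $A_se^{(\gamma-\delta')t}A_{k-s-t}\psi(y)$. Summing over the boundedly many blocks and patterns gives $A_k<e^{\gamma k}$ for large $t$. This is a contradiction.

*(e) Lower case.* Starting from $y\in K_3$, build a random word in pieces of length $t$. At the current point $z$, choose the piece $v$ with probability

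$$q(v)\psi(T_vz)/\mathcal L^t\psi(z)\le q(v)/A_t.$$

Every piece ends in $K_1$. By (8), a given block is poor with probability at most $CA_t^{-\ell/t}e^{(\gamma-\kappa/2)\ell}$, which tends to zero. So some pattern is fitted with probability at least $c$. The words of length $s$ which fit it and have $T_wy\in K_1$ then have total $q$-weight at least $cA_t^{s/t}$. By (10),

$$\mathcal L^k\psi(y)\ge A_{k-s-t}\,\mathcal L^{s+t}\psi(y)\ge e^{\gamma k+\delta't-o(t)},$$

uniformly in $U$ and $y$. Thus $A_k>e^{\gamma k}$ for large $t$, again a contradiction. Q.E.D.

## V. CONVERGENCE RESULTS

We return to the simplex. By (2), Section IV applies when the origin is placed at $\mathbf 1$ and words of a fixed length $N$ are used as letters, with $r=\rho^N$. Recall that $\Lambda=n\rho^{n-1}$.

**Theorem 2**: Let $n\ge3$.

(i) For each fixed $C$, at most $\Lambda^ke^{o(k)}$ words of length $k$ satisfy $|T_wx|\le C$, uniformly in $x$.

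(ii) For each $x\in\Omega$, at least $\Lambda^ke^{-o(k)}$ words of length $k$ satisfy $T_wx\in K^0$.

In particular, a point whose initial position is in $\Omega$ lies in $\Lambda^{k+o(k)}$ cells of depth $k$.

**Proof**: In a $j$-restricted set, each letter has at most $n-j\le n\rho^j$ possible values once the preceding letters are given. By Lemma 3, the uniform law satisfies (A) with $\theta=1$. Theorem 1(i) gives (i) for multiples of $N$, and truncation gives it for all $k$.

For (ii) we mix an almost uniform law with a second law which supplies (B), and then show that the second law is rarely used.

*(a) The two laws.* Choose $\eta\in(0,1]$ so that the closed $6\eta$-neighbourhood $G$ of $K^0$ lies in $\Omega$. Let $K$ be the closed $\eta$-neighbourhood of $K^0$. By Lemmas 1 and 2 and compactness, there is an $N_0$ with the following property. For each $x\in G$ and each splitting $I,J$, two words of length $N_0$ lead from $x$ into $K^0$, and their first differing letters lie on opposite sides.

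Let $N$ be a large multiple of $N_0$. Define $\nu_1$ by choosing $x$ uniformly in $G$ and then, $N/N_0$ times, choosing uniformly among the words of length $N_0$ which lead from the current point into $K^0$. If $\operatorname{dist}(y,K)\le4\eta$, every start within $\eta r$ of $y$ produces a word $v$ with $T_vy\in K$. Hence

$$\nu_1\{T_vy\in K\}\ge cr^d, \tag{11}$$

with $c$ independent of $N$.

Let $\nu_0$ be uniform on the words of length $N$ containing each letter at least $N/(2n)$ times. For large $N$ we have $\nu_0(v)\le2n^{-N}$.

*(b) Condition (A).* Let $F$ be a $j$-restricted set of words of length $N$, whose points $X(v)$ are within $Cr$ of an affine subspace of codimension $j\ge1$. We claim that, for some $\chi>0$ and all large $N$,

$$\nu_0(F),\ \nu_1(F)\le e^{-3\chi N}r^j. \tag{12}$$

For $\nu_1$, the start must lie in a set of probability $O(r^j)$. Split the letters into one class and the rest. In each of the $N/N_0$ rounds, one of the two words described in (a) cannot continue a word of $F$. This gives a further factor $(1-n^{-N_0})^{N/N_0}$.

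For $\nu_0$, let $n(i)$ be the size of the class of $i$. Choosing successive letters uniformly from the prescribed classes shows that

$$\sum_{v\in F}\prod_l n(v_l)^{-1}\le1.$$

All classes have size at most $n\rho^j$, and the smallest is strictly smaller. Indeed $n/2<n\rho$, and $n-j<n\rho^j$ for $j\ge2$. Letters of the smallest class occupy at least $N/(2n)$ places in each word charged by $\nu_0$. This proves (12).

Now take the words of length $Nk$ described by Lemma 3. After any number of pieces of length $N$, the possible next pieces form a set $F$ as above. So every mixture of $\nu_0$ and $\nu_1$ satisfies (A) with $\theta=e^{-3\chi N}$.

*(c) Removing the second law.* Let $P^\alpha$ be the law which draws each piece from $\nu_1$ with probability $\alpha$, and from $\nu_0$ otherwise. Mark the pieces drawn from $\nu_1$, and treat marked pieces as separate letters. Take $\alpha=e^{-2\chi N}$. By (11), condition (B) holds with $\theta'=c\alpha>\theta$. Theorem 1(ii) gives, for $y\in K$,

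$$P_k^\alpha\{T_wy\in G\}\ge r^{dk}e^{-o(k)}.$$

A word with at least $k/(2\chi N)$ marked pieces has $P^\alpha(w)\le(2/e)^kP^{1/2}(w)$. By Theorem 1(i) for $P^{1/2}$, such words make a negligible contribution to this probability.

Each remaining word has probability at most $2^kn^{-Nk+k/(2\chi)}$, and an ordinary word has at most $2^k$ markings. So at least

$$\Lambda^{Nk}\big(4n^{1/(2\chi)}\big)^{-k}e^{-o(k)}$$

ordinary words of length $Nk$ lead from $y$ into $G$. By Lemma 1 we can first lead $x$ into $K^0$, and afterwards return from $G$ to $K^0$ in any sufficiently large number of steps. Since $N$ is arbitrarily large and $\chi$ is fixed, (ii) follows. Q.E.D.

**Theorem 3**: Let $n\ge3$, and let $x$ be the position of $u^*$ in the starting cell.

(i) Under Assumption 1, if $x\in\Omega$, then $N(\varepsilon)\ge\varepsilon^{-\omega_n+o(1)}$.

(ii) Under Assumption 2, $N(\varepsilon)\le\varepsilon^{-\omega_n-o(1)}$, whatever the position $x$.

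**Proof**: Consider a cell $Q(a)$ of size $s$. The numbers $s/\log(1+s/a_i)$ lie in $[a_i,a_i+s]$. Normalize them to sum to 1 and call the results $\alpha_i$. Then $\alpha_i\ge c$ and $|\alpha-a|\le Cs$, uniformly over the tree. Constraint (1) reads $F(u)\ge F(v)$, where $F(u)=\sum\alpha_i\log u_i$ and $v$ is any vertex of the cell.

(i) Let $u^*\in Q(a)$ have barycentric coordinates $\lambda$. Strong concavity of $F$ gives

$$F(u^*)-F(v)\ge cs^2(1-|\lambda|^2)\ge cs\min_i(u_i^*-a_i).$$

The last expression does not decrease on passing to an ancestor. If $|w|=k$ and $T_wx\in K^0$, it is therefore at least $c\rho^{2k}$ at the node $w$ and at all its ancestors.

Move from $\log t^*$ towards $\log t^0$ by a fraction $c'\rho^{2k}$, with $c'$ small. The new point is feasible for all these subproblems. By convexity of $g_0$, their bounds are at most $\mu^*-c''\rho^{2k}$. Take the largest $k$ with $c''\rho^{2k}>\varepsilon$ and apply Theorem 2(ii). Since $\omega_n=\log\Lambda/(2\log\beta)$, this proves (i).

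(ii) Let $\mu(a)<\mu^*-\varepsilon$, and let $u=u(t)$ at a solution of the subproblem. Assumption 2 gives $\sum u_i\le1$. Put

$$D(u)=\sum_i\big(\alpha_i\log(\alpha_i/u_i)-\alpha_i+u_i\big).$$

For $a_i^0\le u_i\le1$, this lies between two constant multiples of $|u-\alpha|^2$. Constraint (1) becomes

$$D(u)+1-\sum u_i\le D(v)\le Cs^2.$$

Hence $|u-a|\le Cs$. By Assumption 2 we also get

$$|u^*-a|\le Cs,\qquad\varepsilon\le Cs^2. \tag{13}$$

So the node has $|T_wx|\le C$, and its depth is at most $\log(1/\varepsilon)/(2\log\beta)+C$. Sum the bound of Theorem 2(i) over these depths. Q.E.D.

## VI. SPECIAL CASES

**1. Two terms.** For $n=2$ the cells do not overlap. Under Assumption 2, (13) leaves a bounded number of nodes at each depth, so $N(\varepsilon)=O(\log(1/\varepsilon))$.

**2. Exceptional positions.** Let $n=3$ and $x=(27,18,12)/19$. The only allowed path is $123123\dots$; such points of period three appear in [10]. Any deviation creates a coordinate at most $-3/38$, whose absolute value then grows by a factor of at least $3/2$ per step. So boundedly many words of each length have $|T_wx|\le C$. Under Assumption 2 we again get $N(\varepsilon)=O(\log(1/\varepsilon))$. Thus $\Omega$ cannot be replaced by $S$ in Theorem 3(i).

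**3. Expansions in a rational base.** Theorem 1 also applies on the line.

**Corollary**: Let $\beta$ be rational with $1<\beta<(1+\sqrt5)/2$, and let $0<x<1/(\beta-1)$. The expansions $x=\sum_{l\ge1}w_l\beta^{-l}$ with $w_l\in\{0,1\}$ have $(2/\beta)^{k+o(k)}$ different initial segments of length $k$.

**Proof**: Put $T_ix=\beta x-i$ and $I=(0,1/(\beta-1))$. The initial segments are the words with $T_wx\in\bar I$. Use words of length $N$ as letters, with the uniform law. By the rational root theorem, different words of equal length have different sums. These sums have a common denominator of exponential size, so (A) holds with $\theta=(\beta/2)^N$.

Let $h$ be the midpoint of $I$ and $K=[\beta h-1,\beta h]\subset I$. Using the digit 1 exactly when $x>h$ leads every compact subset of $I$ into $K$ and keeps it there.

Both digits lead into $I$ when $1/\beta<x<1/(\beta(\beta-1))$. Every point of $I$ reaches this interval. Indeed, a point on its left eventually enters $(1/\beta,1]$, we have $\beta(\beta-1)<1$, and the right side is symmetric. By compactness, for large $N$ each point of a fixed neighbourhood of $K$ is led into $K$ by two words of length $N$. Thus (B) holds with $\theta'=2\theta$, and Theorem 1 gives both bounds. Q.E.D.

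## VII. EXAMPLE

Let $\sum v_i=1$ and $0<a_i^0<v_i$. Consider

$$\min\ \sum_i t_i^2/v_i\qquad\text{subject to}\qquad\sum_it_i\ge1,\quad a_i^0\le t_i\le1.$$

The identity

$$2\Big(1-\sum t_i\Big)=1-g_0(t)+\sum(t_i-v_i)^2/v_i$$

shows that $t^*=v$ and $\mu^*=1$, and that Assumption 2 holds. Assumption 1 holds with $t^0=a^0$. Every position in $S$ occurs in this family. For all positions in $\Omega$, the rates are as follows.

| $n$ | 3 | 4 | 5 | 7 | 10 |
|---|---|---|---|---|---|
| $\Lambda$ | 1.333 | 1.688 | 2.048 | 2.776 | 3.874 |
| $\omega_n$ | 0.355 | 0.909 | 1.606 | 3.312 | 6.427 |

For comparison, the starting simplex can be covered by $O(\varepsilon^{-(n-1)/2})$ cells of size at most $c\sqrt\varepsilon$, with corners on a grid. By (13), solving all their subproblems gives the bound $\mu^*-\varepsilon$. For $n\ge7$ we have $\omega_n>(n-1)/2$. The barycentric method is then asymptotically slower than this enumeration, which prunes nothing.

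## VIII. CONCLUSIONS

Gochet and Smeers close [5] by suggesting that non-overlapping subdivisions would be useful. For one reversed constraint, Theorem 3 measures what the overlap costs. Under Assumptions 1 and 2, and for every position in $\Omega$, it replaces a logarithmic count by $\varepsilon^{-\omega_n+o(1)}$.

The proof is by contradiction and gives no estimate for the term $o(1)$. At the positions $f_i^k\mathbf 1$ we have proved only the upper bound. We have not treated several reversed constraints, or rules in which the branching point depends on the solution of the subproblem.

## REFERENCES

[1] D. Broomhead, J. Montaldi and N. Sidorov, Golden gaskets: variations on the Sierpiński sieve, *Nonlinearity* 17 (2004).

[2] E. Corso and P. Shmerkin, Dynamical self-similarity, $L^q$-dimensions and Furstenberg slicing in $\mathbb R^d$, preprint (2024).

[3] K. Du and R. B. Kearfott, The cluster problem in multivariate global optimization, *J. Global Optim.* 5 (1994).

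[4] D.-J. Feng and N. Sidorov, Growth rate for beta-expansions, *Monatsh. Math.* 162 (2011).

[5] W. Gochet and Y. Smeers, Branch and bound methods for reversed geometric programming, Onderzoeksrapport Nr. 7507; see also *Operations Research* 27 (1979).

[6] M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* 180 (2014).

[7] T. Kempton, Counting β-expansions and the absolute continuity of Bernoulli convolutions, *Monatsh. Math.* 171 (2013).

[8] S. Kittle and C. Kogler, On absolute continuity of inhomogeneous and contracting on average self-similar measures, preprint (2024).

[9] P. Shmerkin, On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions, *Ann. of Math.* 189 (2019).

[10] N. Sidorov, Combinatorics of linear iterated function systems with overlaps, *Nonlinearity* 20 (2007).

[11] P. P. Varjú, Absolute continuity of Bernoulli convolutions for algebraic parameters, *J. Amer. Math. Soc.* 32 (2019).
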